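# Scheduling without a Rate Map: Minimax Regret and Backlog under Unknown Channel-State Clusters and Unknown Convex Capacity Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Opportunistic schedulers such as MaxWeight need a map from channel states to feasible rate vectors. Tariq et al. proposed learning this map from success/failure notifications, on the premise that channel states fall into a few unknown clusters. They obtained $O(T^{2/3}\log T)$ regret for rates along finitely many prescribed directions. We determine the cost of solving the scheduling problem itself. There are $n$ users and $K$ unknown clusters from a class of VC dimension $V$. Each cluster has an arbitrary unknown convex, down-closed capacity region, and the feedback is one noisy bit per slot. For every monotone concave utility that is Lipschitz in $\ell_p$, we give a scheduler with regret $\tilde O(\sqrt{n^{1/p}KVT})+\mathrm{poly}(n,K,V,\log T)$. The leading term is optimal in all four parameters, up to logarithms. The same method stabilizes every arrival rate with positive slack $\Delta$, with expected maximum backlog $\tilde O(KV/\Delta)+\mathrm{poly}(n,K,V,\log\frac1\Delta)$ at all times. This leading term is also optimal up to logarithms. Both results hold although learning even one region can take exponentially many slots. The main tool is a certificate of optimality for a rate vector that is checked by a single random transmission.**

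***Index Terms*—Opportunistic Scheduling, Capacity Region, Online Learning, Membership Queries, Throughput Optimality, Minimax Regret**

## I. Introduction

A cellular scheduler observes the channel state and chooses a rate for each user. The classical policies for doing so [2], [3] are optimal provided that the feasible rate vectors are known for every channel state. Tariq et al. [1] pointed out that in deployed systems this knowledge is a hand-tuned table, and they proposed to learn it. In their model the channel states form $K$ unknown clusters, each cluster has its own capacity region, and a noisy notification reports whether the scheduled vector was feasible.

Their guarantee concerns finitely many fixed directions, one of which is imposed on the scheduler in each slot. As they note, the resulting picture of a region can miss some of its faces. A scheduler, however, must choose the direction, and the gain from opportunism comes from choosing different directions in different states. So the question behind their model remained open: *can one schedule optimally from these notifications alone, and at what cost?*

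Adding directions does not answer it, because learning one region to constant accuracy can take $2^{\Omega(n)}$ slots (Remark 1). There is also a second obstacle. A rare cluster may behave like a common one at every rate tried so far, and still allow a much better rate elsewhere. Successful transmissions at the usual rates never reveal this.

**Main Contributions:** Let the capacity regions lie in the unit $\ell_p$ ball.

(i) We give a scheduler with utility regret $\tilde O(\sqrt{n^{1/p}KVT})+\mathrm{poly}(n,K,V,\log T)$ against a genie that knows the clusters, the regions and the channel distribution (Theorem 1). The regions need not be polytopes or well separated, and clusters may be arbitrarily rare.

(ii) We obtain throughput optimality without a rate map. If the arrival rates have slack $\Delta$, which the scheduler does not know, the expected longest queue is always at most $\tilde O(KV/\Delta)+\mathrm{poly}(n,K,V,\log\frac1\Delta)$ (Theorem 2).

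(iii) We prove that both leading terms are optimal up to logarithms (Theorem 3). The number of users thus enters the minimax regret as $n^{1/4}$ under the Euclidean normalization of [1], and at most polylogarithmically under the per-user normalization $p=\infty$.

The key fact is Lemma 2. Along with a near-optimal rate vector for one region, we compute a distribution over single test transmissions. Any other region in which that vector is infeasible or suboptimal fails the test with probability at least proportional to the loss. The expensive convex optimization is then needed only polynomially many times, and the search for rare clusters uses these one-bit tests.

## II. Related Work

The closest work is [1]. Its assumptions imply ours with $p=2$, after rescaling. Its objective is different: it measures rate along imposed directions, whereas we compete with the best use of the whole regions.

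Classical opportunistic scheduling assumes a known rate map, although the channel distribution may be unknown [2]–[4]. Work on MaxWeight with learning estimates the outcomes of finitely many decisions or servers [5]–[7]. In that setting Freund, Lykouris and Weng [7] obtained near-optimal $\tilde O(1/\Delta)$ transient queue bounds. Contextual queueing bandits use a parametric service model [8]. Contextual bandits with concave objectives [9], or with latent clusters of contexts [10], have regret polynomial in the number of actions, which becomes exponential in $n$ when rate vectors are discretized. For one user, our feedback resembles apple tasting [11] and contextual pricing [12]. We know of no earlier guarantee for unknown convex regions attached to unknown clusters that is polynomial in $n$.

Several ingredients are borrowed:

- Subgradients from finite differences at a random point are due to Lee, Sidford and Vempala [13].
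- Lemma 1 is a form of the accuracy certificates of Nemirovski, Onn and Rothblum [14].
- Our weight doubling follows Winnow [15], and our choice of test lengths follows Levin's work investment strategy (see [16]).
- Lemma 3 is the standard fast rate under bounded noise [17].
- Lemma 5 uses the description-length argument from adaptive data analysis [18].

What is new is the one-transmission certificate, the scheduler built on it, and the matching lower bound.

## III. System Model and Definitions

Fix $p\in[1,\infty]$. Write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^n$ and $\|\cdot\|_*$ for its dual, and put
$$\kappa=n^{1/p}=\|\mathbf 1\|,\qquad \mathcal B=\{r\ge0:\|r\|\le1\},\qquad \mathcal W=\{w\ge 0:\|w\|_*\le1\}.$$
The notation $\tilde O$ hides factors polylogarithmic in $n,K,V$ and in whichever of $T,1/\varepsilon,1/\delta,1/\Delta$ are present. The symbol $\mathrm{poly}$ denotes an absolute polynomial in $n,K,V$ and the logarithms of these quantities.

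**Clusters and Capacity Regions:** A *region* is a closed convex set $\mathcal C\subseteq\mathcal B$ that contains $0$ and is down-closed: $0\le x\le y\in\mathcal C$ implies $x\in\mathcal C$. Channel states $q_1,q_2,\dots$ are i.i.d. from an unknown distribution $P$ on a space $\mathcal P$. This space is partitioned into at most $K$ unknown clusters $\mathcal P_k$, with unknown regions $\mathcal C_k$ that need not be distinct. We write $\mathcal C(q)=\mathcal C_k$ for $q\in\mathcal P_k$.

**Assumption 1** (Experts). *Every cluster belongs to a known class $\Pi$ of subsets of $\mathcal P$, of VC dimension at most $V$, where $V\ge1$.*

We assume the usual measurability conditions; a countable $\Pi$ suffices.

**Noise Model:** In slot $t$ the scheduler sees $q_t$, schedules $r_t\in\mathcal B$, and receives $Y_t\in\{0,1\}$.

**Assumption 2** (Noise). *Given the past, $q_t$ and $r_t$, the notification $Y_t$ differs from $\mathbb 1\{r_t\in\mathcal C(q_t)\}$ with probability $\rho(q_t,r_t)\le\rho\le1/8$. The bound $\rho$ is known, and the function $\rho(\cdot,\cdot)$ is not.*

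**Service:** Our results hold under either of two conventions for the delivered service $S_t$.

- *Noisy notifications:* $S_t=r_t\mathbb 1\{r_t\in\mathcal C(q_t)\}$. Put $\theta=1$.
- *Packet losses, as in the reward of [1]:* $S_t=r_tY_t$. Put $\theta=1-\rho$.

Let $\Lambda=\sum_kP(\mathcal P_k)\,\mathcal C_k$. Under the first convention, $\theta\Lambda$ is exactly the set of throughput vectors available to a genie. Under the second, it is the set that a genie can guarantee from the noise bound. It is again exact if feasible transmissions are lost at rate $\rho$ and infeasible ones are always lost.

**Definition of Regret:** Let $U:\mathcal B\to\mathbb R$ be known, concave, nondecreasing and 1-Lipschitz for $\|\cdot\|$. Normalized weighted throughput and max-min fairness are examples. The regret is
$$R(T)=T\Big(\max_{x\in\Lambda}U(\theta x)-\mathbb E\,U\Big(\frac1T\sum_{t\le T}S_t\Big)\Big).$$

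**Queues:** In the queueing version, arrivals $A_t\in[0,1]^n$ are i.i.d., independent of the channel, and have unknown mean $\lambda$. The queues satisfy $Q_1=0$ and $Q_{t+1}=(Q_t+A_t-S_t)_+$. Transmissions are padded when a queue is short. The system has *slack* $\Delta>0$ if $\lambda+\Delta\mathbf 1\in\theta\Lambda$. The scheduler sees only channel states, notifications and arrivals. Under the second convention these determine the queues.

## IV. Algorithm

A *policy* $\sigma$ is a randomized map from states to $\mathcal B$. Define
$$x(\sigma)=\mathbb E[\sigma(q)\mathbb 1\{\sigma(q)\in\mathcal C(q)\}]\in\Lambda,\qquad \mathrm{gap}(\sigma)=\max_{x\in\Lambda}U_\theta(x)-U_\theta(x(\sigma))\in[0,1].$$
Here $U_\theta(x)=U(\theta x)$, which has the same properties as $U$.

The scheduler repeatedly calls a procedure LEARN$(\varepsilon,\delta)$, with $\varepsilon,\delta\le\frac12$, which returns a policy of gap $O(\varepsilon)$. LEARN uses slots in three ways.

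- In a *probe*, it schedules a vector of its choice, and the slot may be wasted. A probe of a vector outside $\mathcal B$ is answered $0$ without transmitting.
- In a *trial*, it runs a candidate policy.
- In any other slot it only observes the state, and the users are served by the previously learned policy.

Put $\delta_0=(\varepsilon\delta/2nKV)^{c_0}$, where $c_0$ is a large absolute constant. All proofs are in the appendices.

### A. Auditable rate search

Let $J(\gamma)=\lceil3n\ln(6/\gamma)\rceil$.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be a convex body and $0<\gamma<1$. For $j=1,\dots,J(\gamma)$, let $x_j$ be the centroid of $\{x\in X:g_i\cdot(x-x_i)\le0\ \text{for all } i<j\}$, and let $g_j$ be any vector with $g_j\cdot(x-x')\le6$ for all $x,x'\in X$. Then some probability vector $\xi$ satisfies*
$$\sum_j\xi_j\,g_j\cdot(x_j-x)\le\gamma\quad\text{for all }x\in X.$$

An *audit* is a distribution $\mu$ over pairs $(z,b)\in\mathbb R^n_+\times\{0,1\}$. A region $\mathcal C$ *violates* $(z,b)$ if $\mathbb 1\{z\in\mathcal C\}\ne b$. Let $\mathrm{viol}(\mu,\mathcal C)$ be the $\mu$-probability of a violation.

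**Lemma 2** (One-transmission certificate). *Let $w$ be a probability vector and $\gamma,\delta_0\in(0,\frac13]$. There is a random binary decision tree, with all leaves at depth $d=O(n^2\log^2\frac{n}{\gamma\delta_0})$, whose nodes ask membership questions and whose leaves $\ell$ carry a vector $r_\ell\in\mathcal B$ and an audit $\mu_\ell$. For each region $\mathcal C$, with probability at least $1-\delta_0$, the leaf $\ell$ reached by $\mathcal C$ satisfies:*

*(a) $\mathrm{viol}(\mu_\ell,\mathcal C)=0$;*

*(b) for every region $\mathcal C'$,*
$$\max_{x\in\mathcal C'}w\cdot x-w\cdot r_\ell\le5\gamma+64\,\mathrm{viol}(\mu_\ell,\mathcal C'),\qquad \mathbb 1\{r_\ell\notin\mathcal C'\}\le2\,\mathrm{viol}(\mu_\ell,\mathcal C').$$

The constants in (b) do not depend on $n$. For nonzero $w\in\mathcal W$, *the tree for $w$* means this tree for $w/\|w\|_1$, with $\gamma=\varepsilon/5n$. Since $\|w\|_1\le\kappa\le n$, part (b) gives
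$$\max_{x\in\mathcal C'}w\cdot x-w\cdot r_\ell\le\varepsilon+64\kappa\,\mathrm{viol}(\mu_\ell,\mathcal C').\tag{1}$$

### B. Routing channel states

A channel state may never recur, so we cannot run a tree on one state. We run it on all states together, learning a classifier at each node.

Put $\zeta=\varepsilon/(40ndK^3)$. LEARN first observes $N_0=O((V\log\frac1\zeta+\log\frac1{\delta_0})/\zeta)$ states. It forms $\Pi_0\subseteq\Pi$ by keeping one set for each trace on this sample. By Sauer's lemma, $|\Pi_0|\le2^H$ with $H=\lceil V\log_2(N_0+1)\rceil=\tilde O(V)$. By the $\epsilon$-net theorem [19], with probability at least $1-\delta_0$ any two sets in $\Pi$ with the same trace differ in probability at most $\zeta$. In that case each cluster has a representative $\pi_k\in\Pi_0$ with
$$P(\mathcal P_k\triangle\pi_k)\le\zeta.\tag{2}$$

**Lemma 3.** *Consider $N$ i.i.d. points with law $P$, a set $Z$ and a binary function $\psi^*$. Points in $Z$ are labeled by $\psi^*$, each label being wrong independently with conditional probability at most $1/8$. Let $e(\psi)=P(Z\cap\{\psi\ne\psi^*\})$. Suppose that a finite class $\Psi$ contains $\psi_0$ with $e(\psi_0)\le\eta/8$. Then $N=O(\log(2|\Psi|/\delta_0)/\eta)$ points suffice for an empirical error minimizer $\hat\psi\in\Psi$ to have $e(\hat\psi)\le\eta$ with probability at least $1-\delta_0$.*

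A *mass test at level $a$* compares the frequency of a set among $O(\log(1/\delta_0)/a)$ fresh states with $2a$. By Chernoff bounds, with probability at least $1-\delta_0$ it answers "small" if the set has probability at most $a$, and "large" if the set has probability at least $4a$.

For a tree $\mathcal T$, a set $Z$ and $\eta\ge\varepsilon$, the procedure ROUTE$(\mathcal T,Z,\eta)$ puts $\eta_1=\eta/(5dK^2)$. It gives $Z$ to the root, which is *live*, and proceeds depth by depth. At each live node, with question $z$, it does the following.

1. For the number of slots required by Lemma 3, probe $z$ whenever the state lies in $Z$. Learn $\{q:z\in\mathcal C(q)\}$ on $Z$ to error $\eta_1$, using unions of at most $K$ members of $\Pi_0$.
2. Split the node's set between its two children according to this classifier.
3. Make a child live if a mass test at level $dK\eta_1$ calls its set large.

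If more than $K$ nodes qualify at one depth, only the first $K$ are kept. The sets at the live leaves are the *cells*. ROUTE takes $\tilde O(d^2K^4H/\eta+dK)$ slots.

We say that a *failure* occurs if (2) fails, if a tree does not satisfy Lemma 2(a),(b) for some $\mathcal C_k$, or if a use of Lemma 3 or a mass test misses its guarantee.

**Lemma 4.** *If no failure occurs, every live leaf is reached by some $\mathcal C_k$. Moreover, the states $q\in Z$ that are not placed at the leaf reached by $\mathcal C(q)$ have total probability at most $\eta$.*

### C. Planning

Routing all states to accuracy $\varepsilon$ would cost $\mathrm{poly}/\varepsilon$ probes, which is too many. We route all states coarsely, and then route a small set of suspect states accurately. Put
$$J=J(\varepsilon),\qquad M=120KH,\qquad \Gamma=MJd^2K^4H,\qquad \varepsilon'=\Gamma\varepsilon.$$

**Algorithm 1: SEARCH**

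Give each expert $\pi\in\Pi_0$ the weight $\omega(\pi)=2^{-H}$. Observe a *reference sample* of $N_{\rm ref}$ states. Then perform $M$ rounds. In each round, do steps 1–5 for $j=1,\dots,J$, followed by steps 6 and 7.

1. Let $w_j$ be the centroid prescribed by Lemma 1 for $X=\mathcal W$ and this round's vectors $g_1,\dots,g_{j-1}$. Draw the tree $\mathcal T_j$ for $w_j$.
2. Run ROUTE$(\mathcal T_j,\mathcal P,\varepsilon')$. Call its cells $Z_{j,\ell}$ and their audits $\mu_{j,\ell}$.
3. For each $\pi\in\Pi_0$, let $F_j(\pi)$ be the union of those pieces $\pi\cap Z_{j,\ell}$ that a mass test at level $2\varepsilon'$ calls small. One sample of size $O((H+\log\frac K{\delta_0})/\varepsilon')$ serves all pieces. Define the suspect set
$$G_j=\{q:q\text{ lies in no cell}\}\cup\Big\{q:\sum_\pi\omega(\pi)\mathbb 1\{q\in F_j(\pi)\}\ge1\Big\}.$$
4. Run ROUTE$(\mathcal T_j,G_j,\varepsilon)$. Assign to each $q\in G_j$ its leaf from this routing, and to each other $q$ its leaf from step 2. Let $\sigma_j(q)$ be the rate vector of the assigned leaf, or $0$ if there is none.
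5. Let $\hat x_j$ be the average of $\sigma_j$ over the reference sample. Choose $y_j\in\arg\max_{y\in\mathcal B}(U_\theta(y)-w_j\cdot y)$, and put $g_j=\hat x_j-y_j$.
6. Obtain $\xi$ from Lemma 1 with $\gamma=\varepsilon$. The round's *candidate* is the policy that draws $j\sim\xi$ and schedules $\sigma_j(q)$.
7. Audit the candidate and update the weights, as in Section IV-D.

Lemma 1 applies because $g_j\cdot(w-w')\le4$ for $w,w'\in\mathcal W$.

**Lemma 5.** *For a suitable $N_{\rm ref}=\tilde O(K/\varepsilon^2)+\mathrm{poly}/\varepsilon$, the following holds with probability at least $1-\delta_0$. Every estimate computed before the first failure satisfies $\|\hat x_j-\mathbb E_q\sigma_j(q)\|\le2\varepsilon$.*

Define the *violation mass* of a round by
$$v=\sum_j\xi_jv_j,\qquad v_j=\sum_\ell\mathbb E_q\big[\mathbb 1\{q\in Z_{j,\ell}\setminus G_j\}\,\mathrm{viol}(\mu_{j,\ell},\mathcal C(q))\big].$$

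**Lemma 6.** *If no failure has occurred and the event of Lemma 5 holds, then $v\le\varepsilon'$ and the candidate has gap at most $8\varepsilon+66\kappa v$.*

### D. Auditing

A *test of length $m$* draws $j\sim\xi$ and observes one state. If that state lies in no cell $Z_{j,\ell}$, the test is void. Otherwise, let $Z_{j,\ell}$ be its cell. The test draws one pair $(z,b)\sim\mu_{j,\ell}$ and probes $z$ at the next $m$ states that fall in $Z_{j,\ell}$.

A probe is an *alarm* if its notification differs from $b$. It is a *hit* for $\pi$ if its state lies in $F_j(\pi)\setminus G_j$. Expert $\pi$ *wins* the test if it has at least $L$ hits and more than half of its first $L$ hits are alarms.

Let $D_0$ be the least power of two that is at least $12L\kappa/\varepsilon$, where $L\ge16$ is the least integer for which $4KD_0M\le2^{L/2}$. Thus $L=\tilde O(1)$. Step 7 is as follows.

- Draw $\beta\in\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\}$, each value with probability $1/(2\beta)$. With the remaining probability, skip the audit.
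- Put $D=\beta D_0$. For each $m\in\{1,2,4,\dots,D\}$, run $D/m$ independent tests of length $m$.
- At the end, double the weight of every expert that won at least one test.

The first lemma below says that a candidate with large violation mass promotes true clusters. The second says that the search stays cheap, because the suspect sets remain small.

**Lemma 7.** *Condition on the history up to an audit. If no failure has occurred and $v>2\varepsilon/\kappa$, then the expected number of indices $k$ for which $\omega(\pi_k)$ doubles is at least $1/12$.*

**Lemma 8.** *Counted up to the first failure, SEARCH uses in expectation at most $\tilde O(\kappa KV/\varepsilon)+\mathrm{poly}$ probes and at most $\tilde O(K/\varepsilon^2)+\mathrm{poly}/\varepsilon$ slots.*

### E. Selection and exploitation

LEARN runs SEARCH $\lceil\log_2(2/\delta)\rceil$ times. It stops a run when either count reaches ten times its bound in Lemma 8.

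Each candidate then gets a trial of $\mathrm{poly}/\varepsilon$ slots. From the trial, Lemma 3 learns the function $(j,q)\mapsto\mathbb 1\{\sigma_j(q)\in\mathcal C(q)\}$ to error $\varepsilon$. The class used consists of the functions
$$\psi(j,q)=\mathbb 1\{q\in\pi'_k\text{ and }\sigma_j(q)\in R_k\text{ for some }k\le K\},$$
where $\pi'_k\in\Pi_0$ and each $R_k$ is a subset of the at most $2KJ+1$ rate vectors that the candidate uses.

Let $\hat\psi$ be the learned function. Let $\tilde x$ be the average of $\sum_j\xi_j\sigma_j(q)\hat\psi(j,q)$ over $\tilde O(\kappa/\varepsilon^2)$ fresh states, which are shared by all candidates. LEARN returns a candidate maximizing $U_\theta(\tilde x)$, or the zero policy if there is no candidate.

**Lemma 9.** *LEARN$(\varepsilon,\delta)$ always uses at most $\tilde O(\kappa KV/\varepsilon)+\mathrm{poly}$ probes, $\mathrm{poly}/\varepsilon$ trial slots, and $\tilde O((\kappa+K)/\varepsilon^2)+\mathrm{poly}/\varepsilon$ slots in all. With probability at least $1-\delta$, every candidate has gap at most $\mathrm{poly}\cdot\varepsilon$, and the returned policy has gap at most $144\varepsilon$.*

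**Algorithm 2: The scheduler**

Start with the zero policy as the incumbent. In epoch $s=1,2,\dots$, put $\varepsilon_s=2^{-s}$ and do the following.

1. Run LEARN$(\varepsilon_s,\varepsilon_s^3)$, suspending it for $1/\varepsilon_s$ slots after each probe.
2. In every slot that is neither a probe nor a trial, use the incumbent.
3. Pad the epoch to a fixed length $T_s$. Then make the returned policy the incumbent.

By Lemma 9 we may take
$$\kappa KV/\varepsilon_s^2\le T_s\le\tilde O(\kappa KV/\varepsilon_s^2)+\mathrm{poly}/\varepsilon_s.\tag{3}$$

In the queueing version, each epoch starts by observing arrivals for $\tilde O(1/\varepsilon_s^2)$ slots. This gives $\hat\lambda$ with $\|\hat\lambda-\lambda\|_\infty\le\varepsilon_s$, except with probability $\varepsilon_s^3$. The epoch then uses the utility $U(x)=\min_i(x_i-\hat\lambda_i)$.

## V. Regret and Backlog Bounds

**Theorem 1.** *Under Assumptions 1 and 2, for every $p\in[1,\infty]$ and every $T\ge2$, Algorithm 2 satisfies*
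$$R(T)\le\tilde O\big(\sqrt{n^{1/p}KVT}\big)+\mathrm{poly}(n,K,V,\log T).$$

**Theorem 2.** *Let $p=\infty$, so that the regions may be any regions in $[0,1]^n$. Under Assumptions 1 and 2, if the system has slack $\Delta>0$, the queueing version of Algorithm 2 satisfies*
$$\sup_t\ \mathbb E\|Q_t\|_\infty\le\tilde O(KV/\Delta)+\mathrm{poly}\big(n,K,V,\log\tfrac1\Delta\big).$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $K\ge2$, $V\ge33$ and $\rho=1/9$, under either service convention.*

*(a) For all $n$, $p$ and $T\ge C(nKV)^6$, there are a class $\Pi$ of VC dimension at most $V$ and a linear utility such that every scheduler has $R(T)\ge c\sqrt{n^{1/p}KVT}$ on some instance.*

*(b) For $n=1$ and $\Delta\le(CKV)^{-3}$, there is such a class for which every scheduler has $\sup_t\mathbb EQ_t\ge cKV/\Delta$ on some instance with slack $\Delta$.*

**Discussion:** In the setting of Theorem 3, the minimax regret is $\tilde\Theta(\sqrt{n^{1/p}KVT})$ once $T$ exceeds a fixed polynomial in $n,K,V$. The hard instances use only boxes, a known channel distribution and a known constant noise rate. Arbitrary convex regions, unknown statistics and nonlinear utilities therefore add only logarithms to the leading term. For comparison, a single linear optimization over a general convex body needs nearly $n^2$ membership queries [20]. In our bounds, the cost of optimization appears only in the additive term.

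The theorems count slots and do not bound computation. The algorithm enumerates $\Pi_0$ and computes centroids. The additive polynomial has a large degree, which we have not tried to reduce. The lower bound uses noise, and we do not determine the minimax rate for noiseless notifications.

**Remark 1.** *The rate map itself cannot be learned in polynomially many slots, even with $K=1$ and no noise. This follows from a standard packing argument. Take $p=\infty$, $n$ even, and $2^{\Omega(n)}$ sets $I\subset[n]$ of size $n/2$ with pairwise intersections at most $0.4n$; random sets have this property. Let*
$$\mathcal C=\Big\{x\in[0,1]^n:\sum_ix_i\le n/2\Big\},\qquad\mathcal C^I=\Big\{x\in\mathcal C:\sum_{i\in I}x_i\le0.45n\Big\}.$$
*The sets $\mathcal C\setminus\mathcal C^I$ are disjoint, so each transmission separates $\mathcal C$ from at most one $\mathcal C^I$. Yet for weights uniform on $I$, the MaxWeight values of $\mathcal C$ and $\mathcal C^I$ are $1$ and $0.9$.*

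## Appendix A: Auditable Rate Search

*Proof of Lemma 1.* Suppose that no such $\xi$ exists. By the minimax theorem, some $x\in X$ has $g_j\cdot(x_j-x)>\gamma$ for all $j$. Then every $g_j$ is nonzero, and the set $x+\frac\gamma6(X-x)$ survives all the cuts. A cut through the centroid leaves at most a fraction $1-1/e$ of the volume [21]. Hence $(\gamma/6)^n\le(1-1/e)^{J(\gamma)}$, which is false. □

*Proof of Lemma 2.* For a region $\mathcal C$, define
$$f(x)=\min\{t:(x-t\mathbf 1)_+\in\mathcal C\},\qquad x\in\mathbb R^n.$$
Since $\mathcal C$ is down-closed, $y_+\in\mathcal C$ if and only if $y$ lies in the convex set $\mathcal C-\mathbb R^n_+$. So $f$ is convex and nondecreasing, and $f(x+t\mathbf 1)=f(x)+t$. Its subgradients are therefore probability vectors. Also $f\le0$ on $\mathcal C$, and $\max_ix_i-1\le f(x)\le\max_ix_i$.

Put
$$J'=J(\gamma),\qquad h=\frac{\delta_0\gamma^2}{160J'n^3},\qquad\tau=\frac{\gamma h}{160n^2}.$$
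Bisection with $\lceil\log_2(1/\tau)\rceil$ membership questions gives $\tilde f(x)\in[f(x),f(x)+\tau]$ with $\tilde f(x)\le\max_ix_i$.

**The tree.** Run the process of Lemma 1 on $X=[0,1]^n$. At the centroid $x_j$, let $u_j$ be $x_j$ plus an independent uniform offset from $[0,\gamma]^n$. Compute
$$a_{j,i}=\frac{\tilde f(u_j+he_i)-\tilde f(u_j)}h,\qquad A_j(x)=\tilde f(u_j)+a_j\cdot(x-u_j),$$
and put $g_j=a_j-w$. Once the offsets are fixed, this is a decision tree of depth $J'(n+1)\lceil\log_2(1/\tau)\rceil$. A leaf at which the construction below is undefined, or gives a vector outside $\mathcal B$, receives $r=0$ and an arbitrary audit.

**Local linearity.** Consider the second differences
$$f(u_j+he_i)+f(u_j-he_i)-2f(u_j)\ge0.$$
Along coordinate $i$, this has the form $\phi(t)-\phi(t-h)$, where the forward difference $\phi$ takes values in $[0,h]$. Its integral over an interval of length $\gamma$ telescopes to at most $h^2$, so its mean is at most $h^2/\gamma$. By Markov's inequality, all $J'n$ second differences are at most $\tau$, except with probability $J'nh^2/(\gamma\tau)=\delta_0$. Assume this from now on.

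Let $a^*$ be a subgradient at $u_j$. The function $y\mapsto f(u_j+y)-f(u_j)-a^*\cdot y$ is convex and nonnegative. It is at most $\tau$ at the points $\pm he_i$, and hence whenever $\|y\|_1\le h$. It follows that $\|a_j-a^*\|_\infty\le2\tau/h$, that $\|a_j\|_1\le2$, and that
$$|f-A_j|\le3\tau\quad\text{on }B_j=u_j+[-h/n,h/n]^n.\tag{4}$$

**Auditing one cut.** Let $\mu^j$ draw $y$ uniformly from $B_j$ and output one of the following pairs, each with probability $\frac12$:
$$\big((y-(A_j(y)+4\tau)\mathbf 1)_+,\,1\big),\qquad\big((y-(A_j(y)-4\tau)\mathbf 1)_+,\,0\big).$$
By (4), $\mathcal C$ violates neither pair. We claim that for every region $\mathcal C'$,
$$A_j(x)\le\gamma+32\,\mathrm{viol}(\mu^j,\mathcal C')\quad\text{for all }x\in\mathcal C'.\tag{5}$$
On $[0,1]^n$ we have $A_j\le3(1+\gamma)\le4$. So we may assume that $\mathrm{viol}(\mu^j,\mathcal C')<1/8$.

Let $f'$ be the function associated with $\mathcal C'$. Call $y\in B_j$ *bad* if $|f'(y)-A_j(y)|>4\tau$. At a bad point, $\mathcal C'$ violates one of the two pairs. Hence less than a quarter of $B_j$ is bad.

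Fix $x\in\mathcal C'$ and put $\alpha=h/(16n^2)$. For $y$ uniform in $B_j$, let $y'=(1-\alpha)y+\alpha x$. Since $\|y'-y\|_\infty\le2\alpha$, the point $y'$ leaves $B_j$ with probability at most $2\alpha n^2/h=1/8$. It is a bad point of $B_j$ with probability at most $(1-\alpha)^{-n}/4\le1/3$. As $\frac14+\frac18+\frac13<1$, there is a choice for which both $y$ and $y'$ are good points of $B_j$. By convexity of $f'$,
$$0\ge\alpha f'(x)\ge f'(y')-(1-\alpha)f'(y)\ge\alpha A_j(x)-8\tau.$$
Thus $A_j(x)\le8\tau/\alpha\le\gamma$, which proves (5).

**Combining the cuts.** Since $\|g_j\|_1\le3$, Lemma 1 provides $\xi$. Replacing $x_j$ by $u_j$ gives $\sum_j\xi_j(a_j-w)\cdot(u_j-x)\le4\gamma$ on $[0,1]^n$. Define
$$r=\Big(\sum_j\xi_j\big(u_j-\tilde f(u_j)\mathbf 1\big)\Big)_+.$$
Each $u_j-\tilde f(u_j)\mathbf 1$ lies in $\mathcal C-\mathbb R^n_+$, so $r\in\mathcal C$. Using $w\cdot\mathbf 1=1$ and then (5), every $x\in\mathcal C'$ satisfies
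$$w\cdot x\le w\cdot r+\sum_j\xi_jA_j(x)+4\gamma\le w\cdot r+5\gamma+32\sum_j\xi_j\,\mathrm{viol}(\mu^j,\mathcal C').$$
Give the leaf the vector $r$. Its audit is the equal mixture of $\sum_j\xi_j\mu^j$ and the point mass at $(r,1)$. Both (a) and (b) follow. □

## Appendix B: Routing Phase

*Proof of Lemma 3.* Let $\hat e(\psi)$ be the empirical error of $\psi$ minus that of $\psi^*$, both normalized by $N$. It is an average of i.i.d. variables in $[-1,1]$, with mean in $[\frac34e(\psi),e(\psi)]$ and second moment $e(\psi)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta_0$ every $\hat e(\psi)$ is within $e(\psi)/4+\eta/8$ of its mean. Then
$$\tfrac12e(\hat\psi)-\tfrac\eta8\le\hat e(\hat\psi)\le\hat e(\psi_0)\le\tfrac54e(\psi_0)+\tfrac\eta8,$$
and so $e(\hat\psi)\le\eta$. □

*Proof of Lemma 4.* Each target set is a union of clusters. By (2), it is within $K\zeta\le\eta_1/8$ of a union of members of $\Pi_0$, so Lemma 3 applies. At most $dK$ classifiers are learned. The states of $Z$ that some classifier gets wrong therefore have probability at most $dK\eta_1$.

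A node that no $\mathcal C_k$ reaches holds only such states, so it is not made live. In particular, at most $K$ nodes qualify at each depth. A dropped node has probability less than $4dK\eta_1$, and the path of each $\mathcal C_k$ contains at most one dropped node. The misplaced and dropped states thus have total probability at most $dK\eta_1+4dK^2\eta_1\le\eta$. □

## Appendix C: Planning Phase

*Proof of Lemma 5.* Write $N=N_{\rm ref}$, and let $\hat P$ be the empirical distribution of the reference sample. Fix all other randomness: the other states, the internal coins, and independent uniform variables that generate the noise.

SEARCH uses the reference sample only by counting the points assigned to each leaf. It makes at most $M_0=2KJM$ such counts, each with $N+1$ possible values. So every set it counts belongs to a list of at most $M_0(N+1)^{M_0}$ sets, and this list does not depend on the sample.

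Let $Z$ be a listed set, and let $B$ be a union of clusters with $P(Z\triangle B)\le2\varepsilon'$. By Bernstein's inequality,
$$|(\hat P-P)(Z)-(\hat P-P)(B)|\le\varepsilon/K\tag{6}$$
except with probability $2\exp(-N\varepsilon/(6K^2\Gamma))$. A term $\mathrm{poly}/\varepsilon$ in $N$ makes (6) hold for all such pairs with probability at least $1-\delta_0/2$. By Hoeffding's inequality over the $2^K$ unions of clusters, a term $O((K+\log\frac1{\delta_0})/\varepsilon^2)$ makes $\sum_k|(\hat P-P)(\mathcal P_k)|\le\varepsilon$ with probability at least $1-\delta_0/2$.

Before a failure, Lemma 4 shows that $\sigma_j$ uses at most $K$ leaves. The set assigned to such a leaf differs from the union of the clusters that reach it by probability at most $\varepsilon'+\varepsilon\le2\varepsilon'$. These unions are disjoint, and every leaf vector has norm at most 1. Summing (6) over the leaves gives the bound $2\varepsilon$. □

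*Proof of Lemma 6.* By Lemma 2(a), only misplaced states can violate the audit of their cell. So Lemma 4 gives
$$\sum_\ell\mathbb E_q\big[\mathbb 1\{q\in Z_{j,\ell}\}\,\mathrm{viol}(\mu_{j,\ell},\mathcal C(q))\big]\le\varepsilon',\tag{7}$$
and in particular $v\le\varepsilon'$.

Let $x^*$ maximize $U_\theta$ over $\Lambda$. Then $w_j\cdot x^*\le\mathbb E_q\max_{x\in\mathcal C(q)}w_j\cdot x$. Every live leaf is reached by some cluster, so (1) and Lemma 2(b) hold at every live leaf. Apply them with $\mathcal C'=\mathcal C(q)$. Inside $G_j$, all states outside a set of probability $\varepsilon$ are at their own leaf, where the violation probability is zero. Together with Lemma 5, this gives
$$w_j\cdot(x^*-\hat x_j)\le4\varepsilon+64\kappa v_j,\qquad P(\sigma_j(q)\notin\mathcal C(q))\le\varepsilon+2v_j.\tag{8}$$

Put $\hat x=\sum_j\xi_j\hat x_j$ and $\bar y=\sum_j\xi_jy_j$. Since $U_\theta$ is monotone and Lipschitz,
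$$U_\theta(\hat x)\ge U_\theta(\bar y)-\|(\bar y-\hat x)_+\|=U_\theta(\bar y)-\max_{w\in\mathcal W}w\cdot(\bar y-\hat x).$$
By Lemma 1, this maximum is at most $\varepsilon-\sum_j\xi_jw_j\cdot(\hat x_j-y_j)$. Concavity, the definition of $y_j$, and (8) now give
$$\begin{aligned}U_\theta(\hat x)&\ge\sum_j\xi_j\big[U_\theta(y_j)-w_j\cdot y_j+w_j\cdot\hat x_j\big]-\varepsilon\\&\ge U_\theta(x^*)-\sum_j\xi_jw_j\cdot(x^*-\hat x_j)-\varepsilon\\&\ge U_\theta(x^*)-5\varepsilon-64\kappa v.\end{aligned}$$
By Lemma 5 and (8), the candidate $\sigma$ has $\|x(\sigma)-\hat x\|\le3\varepsilon+2v$. The claim follows. □

## Appendix D: Auditing Phase

*Proof of Lemma 7.* Write $v=\sum_kv^{(k)}$, where $v^{(k)}$ is the contribution of $\mathcal P_k$. For a test with parameters $(j,\ell,z,b)$, define
$$\varphi_k=\mathbb 1\{\mathcal C_k\text{ violates }(z,b)\}\Big[P\big((\mathcal P_k\cap F_j(\pi_k))\setminus G_j\mid Z_{j,\ell}\big)-8P\big(\pi_k\setminus\mathcal P_k\mid Z_{j,\ell}\big)\Big]_+,$$
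and let $\varphi_k=0$ for a void test.

Suppose that $\mathrm{viol}(\mu_{j,\ell},\mathcal C_k)>0$. Then $\ell$ is not the leaf of $\mathcal C_k$, so $P(\pi_k\cap Z_{j,\ell})\le\varepsilon'+\zeta\le2\varepsilon'$. This piece is therefore included in $F_j(\pi_k)$. A test chooses $(j,\ell)$ with probability $\xi_jP(Z_{j,\ell})$. By (2), it follows that $\mathbb E\varphi_k\ge v^{(k)}-9\zeta$. Hence
$$\sum_k\mathbb E\varphi_k\ge v-9K\zeta\ge\varepsilon/\kappa.\tag{9}$$

**One test.** Suppose that the parameters of a test of length $m$ satisfy $m\varphi_k\ge2L$. Then $\pi_k$ has at least $L$ hits, except with probability $e^{-L/4}$. Since $\varphi_k>0$, each hit lies in $\mathcal P_k$ with probability at least $8/9$, and so is an alarm with probability at least $7/9$. By Hoeffding's inequality and $L\ge16$, expert $\pi_k$ wins with probability at least $1/2$.

**All test lengths.** If $D\varphi_k\ge2L$, the least power of two $m$ with $m\varphi_k\ge2L$ satisfies $\varphi_k<4L/m$. So in all cases
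$$\varphi_k\le\frac{2L}D+\sum_{m\in\{1,2,4,\dots,D\}}\frac{4L}m\mathbb 1\{m\varphi_k\ge2L\}.$$
If $D\,\mathbb E\varphi_k\ge6L$, taking expectations gives $\sum_m\frac Dm\mathbb P(m\varphi_k\ge2L)\ge1$. The tests are independent, so $\pi_k$ then wins some test with probability at least $1-e^{-1/2}>1/3$.

**The random budget.** Put $b_k=D_0\mathbb E\varphi_k/(6L)$. By (9), $\sum_kb_k\ge2$, and therefore $\sum_{k:b_k\ge1/K}\min(1,b_k)\ge1$. If $b_k\ge1/K$, the least power of two $\beta\ge1$ with $\beta b_k\ge1$ is a permitted value. It is drawn with probability at least $\min(1,b_k)/4$. The expected number of indices $k$ whose weight doubles is thus at least $\frac13\cdot\frac14$. □

*Proof of Lemma 8.* An audit runs at most $2D\le4KD_0$ tests, whose lengths sum to $D(1+\log_2D)$. The expectation of this sum over $\beta$ is $N_a=\tilde O(\kappa/\varepsilon)$.

**Total weight.** Let $\Omega_i$ be the total weight at the start of round $i$, set to zero if a failure has occurred. Call a probe of $(z,b)$ *violating* if the region of its state violates $(z,b)$. By (7), an audit has at most $\varepsilon'N_a$ violating probes in expectation.

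If an expert wins a test, then either one of its hits is violating, or more than half of its first $L$ hits have wrong notifications. The second event has probability at most $2^L8^{-L/2}=2^{-L/2}$ per test, and so at most $1/M$ per audit. For the first event, the definition of $G_j$ shows that the experts for which a given probe is a hit have total weight less than 1. Therefore
$$\mathbb E\Omega_{i+1}\le(1+1/M)\,\mathbb E\Omega_i+\varepsilon'N_a.$$
Since $\Omega_1\le1$, we get $\mathbb E\Omega_i\le e(1+M\varepsilon'N_a)\le\mathrm{poly}$ for all $i\le M$.

**Probes.** By the choice of $\Gamma$, the routings in step 2 use $MJ\cdot\tilde O(d^2K^4H/\varepsilon'+dK)=\tilde O(1/\varepsilon)+\mathrm{poly}$ probes.

Before a failure, $P(F_j(\pi))\le8K\varepsilon'$ for every $\pi$. By Lemma 4 and Markov's inequality, $P(G_j)\le\varepsilon'+8K\varepsilon'\Omega_i$ in round $i$. Each routing in step 4 lasts at most $\mathrm{poly}/\varepsilon$ slots and probes only in $G_j$. So these routings use at most $\mathrm{poly}$ probes in expectation.

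The audits use at most $MN_a=\tilde O(\kappa KV/\varepsilon)$ probes in expectation.

**Slots.** Given $j$, a test of length $m$ lasts $1+\sum_\ell P(Z_{j,\ell})\cdot m/P(Z_{j,\ell})\le1+Km$ slots in expectation. Steps 2–4 take at most $\mathrm{poly}/\varepsilon$ slots in total. Adding $N_{\rm ref}$ gives the claim. □

## Appendix E: Regret and Backlog Bounds

We use a standard estimate. If $X_1,\dots,X_N$ are martingale differences in $\mathbb R^n$ with $\|X_t\|\le2$, then
$$\mathbb E\Big\|\sum_tX_t\Big\|=O\big(\sqrt{\kappa N\log2n}\big).\tag{10}$$
For $p\le2$, this follows from $\|x\|_2\le\|x\|\le n^{1/p-1/2}\|x\|_2$ and $n^{1/p-1/2}\le\sqrt\kappa$. For $p>2$, apply the inequality $\mathbb E\|\sum_tX_t\|_{p'}^2\le(p'-1)\sum_t\mathbb E\|X_t\|_{p'}^2$ from [22] with $p'=\min(p,2+\ln n)$. The $\ell_p$ and $\ell_{p'}$ norms agree within a factor $e$.

*Proof of Lemma 9.* The resource bounds hold by construction.

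An expert of weight 1 has $F_j(\pi)\subseteq G_j$, so it has no hits and never wins. Each weight therefore doubles at most $H$ times, and the doublings counted in Lemma 7 number at most $KH$ in total. So the expected number of audits that start without a failure and have $v>2\varepsilon/\kappa$ is at most $12KH=M/10$. All $M$ audits are of this kind with probability at most $1/10$.

By Lemma 8, each of the two stopping limits is reached before a failure with probability at most $1/10$. Thus, with conditional probability at least $7/10$, a run of SEARCH either meets a failure or produces a candidate with $v\le2\varepsilon/\kappa$. The probability that no run does either is at most $\delta/2$.

In the selection step, the class has size at most $2^{K(H+2KJ+1)}$. By (2), it contains a function of error at most $K\zeta\le\varepsilon/8$, so Lemma 3 applies. By (10) and McDiarmid's inequality, each $\tilde x$ is within $\varepsilon$ of its mean, except with probability $\delta_0$. When both estimates succeed, $\|\tilde x-x(\sigma)\|\le2\varepsilon$.

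The number of exceptional events of probability at most $\delta_0$, including those of Lemma 5, is polynomial in $n,K,V$ and $\log(1/\delta_0)$. For $c_0$ large, their union has probability at most $\delta/2$.

Outside all these events, Lemma 6 shows that every candidate has gap at most $8\varepsilon+66\kappa\Gamma\varepsilon$, and that some candidate has gap at most $140\varepsilon$. Selection loses at most $4\varepsilon$ more. □

*Proof of Theorem 1.* Whether LEARN is suspended in a slot is decided before the state is seen, so LEARN receives i.i.d. states.

Let $\sigma^{(t)}$ be the candidate if $t$ is a trial slot, and the incumbent otherwise. It is determined by the past. Write $\mathrm{gap}_t$ for its gap, and let $I_t$ indicate that $t$ is a probe. Put $S'_t=S_t$ if $I_t=0$. If $I_t=1$, put $S'_t=r'\mathbb 1\{r'\in\mathcal C(q_t)\}$, where $r'$ is drawn from $\sigma^{(t)}(q_t)$. Then $S'_t\in\mathcal B$, and coordinatewise
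$$S_t\ge(1-I_t)S'_t,\qquad m_t:=\mathbb E[S'_t\mid\text{past}]\ge\theta x(\sigma^{(t)}).\tag{11}$$
Since $U$ is monotone, Lipschitz and concave,
$$R(T)\le\mathbb E\sum_{t\le T}(\mathrm{gap}_t+I_t)+\mathbb E\Big\|\sum_{t\le T}(S'_t-m_t)\Big\|.$$
By (10), the last term is $\tilde O(\sqrt{\kappa T})$.

Consider epoch $s$. Except with probability $O(\varepsilon_s^3)$, the incumbent has gap at most $288\varepsilon_s$ and all candidates have gap at most $\mathrm{poly}\cdot\varepsilon_s$. By Lemma 9 and (3), the epoch contributes to the first sum at most
$$O(\varepsilon_sT_s)+\frac{\mathrm{poly}}{\varepsilon_s}\cdot\mathrm{poly}\cdot\varepsilon_s+\tilde O\Big(\frac{\kappa KV}{\varepsilon_s}\Big)+\mathrm{poly}=\tilde O(\kappa KV2^s)+\mathrm{poly}.$$
If epoch $s\ge2$ has begun by time $T$, then (3) gives $2^s\le2\sqrt{T/(\kappa KV)}$. Summing over these $O(\log T)$ epochs proves the theorem. □

*Proof of Theorem 2.* Here $\kappa=1$. Measure gaps with the true utility $U(x)=\min_i(x_i-\lambda_i)$, for which $\max_\Lambda U_\theta\ge\Delta$. When $\hat\lambda$ is accurate, using it in epoch $s$ changes gaps by at most $2\varepsilon_s$. By (11), $m_{t,i}\ge\lambda_i+\Delta-\mathrm{gap}_t$.

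Let $X_t=(A_t-\lambda)-(S'_t-m_t)$. These are martingale differences with coordinates in $[-2,2]$. Lindley's formula $Q_{t,i}=\max_{u\le t}\sum_{\tau=u}^{t-1}(A_{\tau,i}-S_{\tau,i})$ gives
$$\|Q_t\|_\infty\le\sum_{\tau\ge1}\Big(\mathrm{gap}_\tau-\frac\Delta4\Big)_++\max_{u\le t}\sum_{\tau=u}^{t-1}\Big(I_\tau-\frac\Delta4\Big)+\max_{i,\,u\le t}\sum_{\tau=u}^{t-1}\Big(X_{\tau,i}-\frac\Delta2\Big).$$

*First term.* The exceptional events contribute $\sum_sO(\varepsilon_s^3)T_s\le\mathrm{poly}(n,K,V)$ in expectation. Outside them, the incumbent has gap $O(\varepsilon_s)$ in epoch $s$. It contributes only when $\varepsilon_s=\Omega(\Delta)$, for a total of $\tilde O(KV/\Delta)+\mathrm{poly}$. Candidates have gap at most $\mathrm{poly}(n,K,V,s)2^{-s}$. They contribute only in the first $O(\log(2nKV/\Delta))$ epochs, and at most $\mathrm{poly}$ in each.

*Second term.* Once $\varepsilon_s\le\Delta/4$, every probe is followed by at least $4/\Delta$ slots without probes. So this term is at most one plus the number of probes in earlier epochs, which is $\tilde O(KV/\Delta)+\mathrm{poly}$.

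*Third term.* By Azuma's inequality, it exceeds $x>0$ with probability at most
$$n\sum_{m\ge1}\exp\Big(-\frac{(x+m\Delta/2)^2}{8m}\Big)\le\frac{32n}{\Delta^2}e^{-x\Delta/8}.$$
Its expectation is therefore $O(\log(2n/\Delta)/\Delta)$. None of the three bounds depends on $t$. □

## Appendix F: Lower Bounds

*Proof of Theorem 3(a).* Put
$$g=\lfloor K/2\rfloor,\qquad h=\lfloor(V-1)/4\rfloor\ge8,\qquad\gamma=\frac\kappa{2n},\qquad m_0=\sqrt{\frac{\gamma T}{gnh}},$$
and choose a prime $m\in[m_0/2,m_0]$. For $C$ large, $m$ exceeds both $8gn^2h$ and any prescribed absolute constant. In particular, $T\le8gn^2hm^2\le m^3$.

**The instances.** States $(b,x,y)$ are uniform on $[g]\times\mathbb F_m^{2h}\times\mathbb F_m$. We call $b$ the *block* of the state. For $a\in\mathbb F_m^{2h}$, let $\pi_{b,a}=\{(b,x,y):a\cdot x=y\}$. Within a block, these events have probability $1/m$ and are pairwise independent.

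Let $\Pi$ consist of the sets $\pi_{b,a}$ and their complements within their blocks. A set shattered by $\Pi$ lies in one block. A set shattered by the $\pi_{b,a}$ alone has linearly independent $x$-parts, so it has at most $2h$ points. The union of two classes of VC dimension at most $2h$ has VC dimension at most $4h+1$. Hence $\Pi$ has VC dimension at most $V$.

Define
$$\mathcal C^0=[0,1/(2\kappa)]^n,\qquad\mathcal C^i=\mathcal C^0+[0,\tfrac12]e_i,\qquad U(x)=\frac\kappa n\sum_ix_i.$$
These boxes are regions, and the sets $\mathcal C^i\setminus\mathcal C^0$ are disjoint. The utility is 1-Lipschitz by Hölder's inequality. Its maximum is $\frac12$ on $\mathcal C^0$ and $\frac12+\gamma$ on $\mathcal C^i$.

For each block, draw $(a_b,i_b)$ independently and uniformly from $\mathbb F_m^{2h}\times[n]$. The cluster $\pi_{b,a_b}$ has region $\mathcal C^{i_b}$. The rest of the block is a cluster with region $\mathcal C^0$. Every notification is wrong with probability exactly $1/9$.

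Since $U$ is linear, $R(T)$ is the expected sum of the slot losses
$$\theta\max_{x\in\mathcal C(q_t)}U(x)-\mathbb E[U(S_t)\mid q_t,r_t].$$
These losses are nonnegative, and an infeasible transmission loses at least $\theta/2-1/9\ge1/3$.

Fix a block $b$ and the parameters of all other blocks. An *$i$-attempt* is a slot with state in this block and $r_t\in\mathcal C^i\setminus\mathcal C^0$. An *attempt* is an $i$-attempt for some $i$. An *$(a,i)$-catch* is an $i$-attempt with state in $\pi_{b,a}$, and a *catch* is an $(a_b,i_b)$-catch. An attempt that is not a catch loses at least $1/3$. A slot with state in $\pi_{b,a_b}$ that is not a catch loses at least $\gamma/2$.

Put $N=\lfloor hm/32\rfloor$ and $B=\lfloor nN/64\rfloor$. Let $\mathcal E$ be the event that, by time $T$, at least $h$ catches occur among the first $B$ attempts.

**Claim: $\mathbb P(\mathcal E)\le1/2$.** Let $\mathbb P_0$ be the law under which the whole block has region $\mathcal C^0$. The likelihood ratio $L_t(a,i)$ of the instance $(a,i)$ with respect to $\mathbb P_0$ is the product of $8^{2Y-1}$ over the $(a,i)$-catches up to time $t$. Fix $i$ and define
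$$\nu_t(a)=m^{-2h}L_t(a,i)\,\mathbb 1\{\text{fewer than }h\ (a,i)\text{-catches by time }t\},$$
$$\Phi_t=\sum_a\nu_t(a),\qquad X_t=\sum_a\nu_{t-1}(a)\mathbb 1\{q_t\in\pi_{b,a}\}.$$
Under $\mathbb P_0$, the process $\Phi_t$ is a nonnegative supermartingale with $\Phi_0=1$. It changes only at $i$-attempts. Also, $\nu_t(a)\le8^hm^{-2h}\le m^{-8}$.

Let $e_t=|X_t-\Phi_{t-1}/m|$ if $q_t$ lies in the block, and $e_t=0$ otherwise. Pairwise independence gives $\mathbb E_0e_t^2\le\mathbb E_0\sum_a\nu_{t-1}(a)^2\le m^{-8}$. Since $T\le m^3$,
$$\sum_{t\le T}\mathbb E_0e_t\le m^{-1},\qquad\sum_{t\le T}\mathbb E_0e_t^2\le m^{-5}.\tag{12}$$
Let $\tau_k$ be the time of the $k$th $i$-attempt, with $\tau_0=0$. On $\{\tau_k\le T\}$ we have $X_{\tau_k}\le\Phi_{\tau_{k-1}}/m+e_{\tau_k}$.

Given $i_b=i$, the event $\mathcal E$ implies one of two cases.

*Case 1: $h$ catches occur among the first $N$ $i$-attempts.* Count these catches up to a maximum of $h$. By change of measure, optional stopping and (12), the expected count is
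$$\sum_{k\le N}\mathbb E_0\big[X_{\tau_k}\mathbb 1\{\tau_k\le T\}\big]\le\frac{N+1}m.$$
By Markov's inequality, this case has probability at most $(N+1)/(mh)\le1/16$.

*Case 2: the $N$th $i$-attempt is among the first $B$ attempts, and fewer than $h$ catches have occurred by then.* Let $\mathcal A_i$ be the event that the $N$th $i$-attempt occurs by time $T$ and is among the first $B$ attempts. By change of measure, this case has probability $\mathbb E_0[\mathbb 1_{\mathcal A_i}\Phi_{\tau_N\wedge T}]$.

At an $i$-attempt,
$$0\le\Phi_t\le\Phi_{t-1}+X_t(8^{2Y_t-1}-1).$$
Under $\mathbb P_0$, the last factor has conditional mean $0$ and variance $49/8<7$. So $u_k=\mathbb E_0\Phi^2_{\tau_k\wedge T}$ satisfies
$$u_k\le(1+14/m^2)u_{k-1}+14\,\mathbb E_0\big[e_{\tau_k}^2\mathbb 1\{\tau_k\le T\}\big].$$
By (12) and $N\le m^2/32$, we get $u_N\le e^{14/32}(1+14m^{-5})\le4$. By Cauchy–Schwarz, Case 2 has probability at most $2\sqrt{\mathbb P_0(\mathcal A_i)}$. On every path, $\sum_i\mathbb 1_{\mathcal A_i}\le B/N$. The average of this probability over $i$ is therefore at most $2\sqrt{B/(nN)}\le1/4$. This proves the claim.

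**Conclusion.** The number of slots with state in $\pi_{b,a_b}$ is binomial, with mean $T/(gm)\ge nhm/\gamma$. It is at least half its mean with probability at least $3/4$. So with probability at least $1/4$, this holds and $\mathcal E$ fails. There are then two possibilities.

- At least $B$ attempts are made, and the block loses at least $(B-h)/3$.
- Fewer than $B$ attempts are made. Then there are fewer than $h$ catches in all, and the block loses at least $\frac\gamma2\big(\frac{nhm}{2\gamma}-h\big)$.

Both quantities are $\Omega(nhm)$. Summing over the blocks, the regret averaged over the instances is
$$\Omega(gnhm)=\Omega\big(\sqrt{gnh\gamma T}\big)=\Omega\big(\sqrt{\kappa KVT}\big).$$
Some instance attains this average. □

*Proof of Theorem 3(b).* Let $c_1$ be the constant from part (a). Use its instances with $n=1$ and $T=\lfloor c_1^2KV/(4\Delta^2)\rfloor$. This horizon meets the requirement of part (a) when $C$ is large.

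All these instances have the same set $\Lambda=[0,x^*]$, with $x^*=\frac12+\frac1{2m}$. Let the arrivals be the constant $\lambda=\theta x^*-\Delta$. They have slack $\Delta$ and carry no information about the instance. Since $Q_{T+1}\ge\sum_{t\le T}(\lambda-S_t)$, some instance has
$$\mathbb EQ_{T+1}\ge R(T)-\Delta T\ge c_1\sqrt{KVT}-\Delta T=\Omega(KV/\Delta).$$
□
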